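\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}

\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}

\begin{document}
\title{A Short Proof of the Storage-Bandwidth Tradeoff for Concurrent Regenerating Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To describe the repair of $t$ storage nodes by one daemon, Zhang, Li, Hou, Shum and Li bound the min-cut of the information flow graph by a minimum over compositions of the reconstruction parameter $k$, and name a composition that attains it. Their choice is right when $t\mid k$, but can fail for large storage otherwise. The complete answer is due to Zorgui and Wang. This paper proves the cut-set bound, its tightness and the complete answer together, for $n$ nodes and $d$ helpers in the usual range $k\le d\le n-t$. We count the storage edges of an arbitrary cut, bound its capacity by an affine function of this count, and evaluate that function at the two ends of an interval. No rearrangement of compositions is needed. Away from the breakpoints of the tradeoff, the same count also identifies all optimal compositions.
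\end{abstract}

\section{Introduction}
A distributed storage system keeps a file of size $B$ on $n$ nodes, $\alpha$ units on each, so that any $k$ nodes can rebuild it. Replacing failed nodes costs network traffic, and Dimakis \textit{et al.} \cite{dimakis} determined how this traffic trades against storage when nodes are replaced one at a time. If $t$ nodes fail together, a single daemon may download $\beta$ units from each of $d$ helpers and produce all $t$ newcomers. This is called concurrent, or centralized, repair.

The main result of Zhang \textit{et al.} \cite{zhang} is the cut-set tradeoff for this mechanism, and it has two parts. Their Theorem~1 bounds every cut by a minimum over the compositions of $k$ with parts at most $t$. Their Theorem~2 asserts that the minimum is attained exactly at $[r,t,\dots,t]$, where $1\le r\le t$ and $r\equiv k \pmod t$.

The second assertion needs two corrections. When $k>t$ and $t\nmid k$, the composition $[t,\dots,t,r]$ is strictly better for large $\alpha/\beta$. Also, the minimizer need not be unique. Example~\ref{ex2} shows both effects. Zorgui and Wang \cite{zw} found a correct minimizer for all parameters. Their proof, the simplest complete one known to us, first reduces cuts to compositions. It then improves a composition repeatedly by two exchange lemmas, and finally compares the possible positions of the one short part that remains.

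We prove Theorem~1 of \cite{zhang} and the corrected Theorem~2 for all $t\ge1$, $k\le d\le n-t$ and $\alpha,\beta>0$. The formula for the capacity is known, and the contribution is its proof. The observation is that one may forget at which stages the storage edges of a cut occur and keep only their number. This leads from an arbitrary cut directly to the closed form, and the minimization over compositions is solved as a consequence.

Section~\ref{sec2} reviews earlier work and fixes the model. Section~\ref{sec3} contains the proof, the tradeoff curve and its two extreme points. Section~\ref{sec4} concludes. Table~\ref{tab} lists the notation.

\begin{table}[ht]
\caption{Main notation}\label{tab}
\centering
\begin{tabular}{ll}
\hline
\textbf{Symbol} & \textbf{Meaning}\\
\hline
$B$ & File size.\\
$n$, $k$ & Active nodes; nodes read by a data collector.\\
$d$, $t$ & Helpers and newcomers in one repair.\\
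$\alpha$ & Data held by one node.\\
$\beta$, $\gamma$ & Download from one helper; total download $d\beta$.\\
$g$ & $\lceil k/t\rceil$.\\
$r$ & $k-(g-1)t$, which equals $t$ when $t\mid k$.\\
$\widehat C$ & Capacity, the smallest value of any cut.\\
\hline
\end{tabular}
\end{table}

\section{Background and Related Work}\label{sec2}

\subsection{Regenerating Codes for a Single Failure}
Dimakis \textit{et al.} \cite{dimakis} represent a history of repairs by an information flow graph, in which the file must pass through every cut between the source and a data collector. For $t=1$ and $d\ge k$, the smallest cut has capacity
\[
\sum_{i=0}^{k-1}\min\{\alpha,(d-i)\beta\}.
\]
We borrow two ideas from their proof. For a lower bound, one lists the repairs on the collector's side of the cut in order of time. To attain the bound, one lets earlier newcomers help in all later repairs.

\subsection{Cooperative Regenerating Codes for Multiple Failures}
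In cooperative repair the newcomers download separately and then exchange data among themselves \cite{kermarrec,shumhu}. The cut analysis records how many nodes the collector reads from each repair group, and these numbers form a composition of $k$. Zhang \textit{et al.} adapt this method from \cite{kermarrec}.

\subsection{The Concurrent Repair Model}
Concurrent repair is implemented in the CORE system \cite{core}. We use the graph model of \cite{zhang}, and assume throughout that
\begin{equation}\label{range}
t\ge1,\qquad 1\le k\le d\le n-t,\qquad \alpha,\beta>0 .
\end{equation}
A source $VS$ has an edge of capacity $\alpha$ to each of $n$ initial storage nodes. Finitely many stages follow. In each stage $t$ active nodes fail, and a new daemon receives edges of capacity $\beta$ from $d$ distinct surviving nodes, its helpers. The daemon has an edge of capacity $\alpha$ to each of $t$ new storage nodes, its children. Thus every storage node has exactly one \emph{parent}, either $VS$ or a daemon. Finally, a data collector $DC$ receives edges of infinite capacity from $k$ active nodes.

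A cut is a partition $(A,\bar A)$ of the vertices with $VS\in A$ and $DC\in\bar A$. Its capacity is the total capacity of the edges from $A$ to $\bar A$. Let $\widehat C$ be the least capacity of a cut, over all histories and all collectors.

Let $P$ be the set of compositions $\mathbf u=[u_0,u_1,\dots]$ of $k$ with $1\le u_i\le t$. For $\mathbf u\in P$, put $s_i=\sum_{j<i}u_j$ and
\begin{equation}\label{F}
F(\mathbf u)=\sum_i\min\{u_i\alpha,\ (d-s_i)\beta\}.
\end{equation}
We call the two arguments of each minimum its storage term and its bandwidth term.

Theorem~1 of \cite{zhang} states that $\widehat C\ge\min_P F$. Rawat \textit{et al.} \cite{rawat} obtain $B\le\min_P F$ by an entropy argument. Hu, Sung and Chan \cite{hsc1,hsc2} study the equivalent model of broadcast repair. They express its min-cut as a minimization with one variable for each stage, and show in \cite{hsc2} that functional repair achieves it. We are concerned only with the value of $\widehat C$, and neither use nor reprove that coding theorem.

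Zorgui and Wang \cite[Theorems 1--3]{zw} prove $\widehat C=\min_P F$, find a minimizer and give the explicit curve. They also report another derivation of the functional-repair bound in a paper on outer bounds for linear exact-repair codes \cite{zw2}. We have seen only the abstract of that paper, so our comparison is with \cite{zw}.

\section{Capacity of Concurrent Regenerating Codes}\label{sec3}

\subsection{Cut-set Analysis}
Recall that $g=\lceil k/t\rceil$ and $r=k-(g-1)t$. Two compositions with $g$ parts will matter:
\[
\mathbf a=[r,t,\dots,t],\qquad \mathbf b=[t,\dots,t,r].
\]
For $0\le h\le g$, define
\begin{gather*}
L_h(m)=m\alpha+\sum_{j=0}^{h-1}(d-m-jt)\beta,\\
m_h=\max\{k-ht,0\},\qquad C_h=L_h(m_h).
\end{gather*}
The function $L_h$ is affine in $m$, and $C_0=k\alpha$. For $1\le h\le g$ we have $m_{h-1}+(h-1)t=k$, so splitting off the last summand gives
\begin{equation}\label{end}
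L_h(m_{h-1})=C_{h-1}+(d-k)\beta .
\end{equation}

\begin{theorem}\label{main}
Under (\ref{range}),
\[
\widehat C=\min_{\mathbf u\in P}F(\mathbf u)
=\min\{F(\mathbf a),F(\mathbf b)\}
=\min_{0\le h\le g}C_h .
\]
\end{theorem}

\begin{proof}
\textit{Step 1: every cut has capacity at least $\min_h C_h$.}
Take a cut of finite capacity, so that $\bar A$ contains at least $k$ storage nodes. Let $m$ be the number of storage nodes in $\bar A$ whose parent lies in $A$. Their incoming edges contribute $m\alpha$. If $m\ge k$, this is already at least $C_0$. Otherwise put $h=\lceil (k-m)/t\rceil$, so that $1\le h\le g$ and $m_h\le m<m_{h-1}$.

Every other storage node in $\bar A$ is one of the $t$ children of a daemon in $\bar A$. Hence $\bar A$ contains at least $h$ daemons. Number them $0,1,\dots$ in order of time. A helper of daemon $j$ that lies in $\bar A$ is either one of the $m$ nodes above or a child of one of the daemons $0,\dots,j-1$. So at least $d-m-jt$ helpers of daemon $j$ lie in $A$, and the cut has capacity at least $L_h(m)$.

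An affine function on $[m_h,m_{h-1}]$ is smallest at an endpoint. By (\ref{end}) and $d\ge k$,
\[
L_h(m)\ge\min\{C_h,C_{h-1}\}.
\]

\textit{Step 2: every $F(\mathbf u)$ is the capacity of a cut.}
Place the active nodes in positions $1,\dots,n$, each newcomer taking the position of a failed node. Use one stage for each part of $\mathbf u$. At stage $i$ let positions $s_i+1,\dots,s_i+t$ fail, and let the other $d$ positions among $1,\dots,d+t$ help. This is possible because $s_i<k\le d\le n-t$. The $u_i$ newcomers in positions $s_i+1,\dots,s_i+u_i$ never fail afterwards. At the end, let $DC$ read positions $1,\dots,k$.

Let $\bar A$ consist of $DC$, the $k$ nodes that it reads, and the daemons of the stages with $(d-s_i)\beta<u_i\alpha$. The helpers of stage $i$ that lie in $\bar A$ are exactly those in positions $1,\dots,s_i$. Therefore stage $i$ contributes $(d-s_i)\beta$ if its daemon is in $\bar A$, and $u_i\alpha$ otherwise. The total is $F(\mathbf u)$.

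\textit{Step 3: every $C_h$ is at least $F(\mathbf a)$ or $F(\mathbf b)$.}
For $h<g$, choose in $F(\mathbf a)$ the bandwidth terms of the last $h$ parts and the storage terms of the others. In $F(\mathbf b)$, choose all the bandwidth terms. This gives
\begin{equation}\label{ab}
F(\mathbf a)\le C_h\quad(0\le h<g),\qquad F(\mathbf b)\le C_g .
\end{equation}

The three steps yield
\[
\min_h C_h\le\widehat C\le\min_P F\le\min\{F(\mathbf a),F(\mathbf b)\}\le\min_h C_h ,
\]
so equality holds throughout.
\end{proof}

\subsection{The Tradeoff Between Storage and Bandwidth}
It remains to read off which $C_h$ is smallest. Set $\theta_0=0$, $\theta_{g+1}=\infty$ and
\[
\theta_h=h+\frac{d-k}{t}\quad(1\le h<g),\qquad
\theta_g=g+\frac{d-k}{r}.
\]
These numbers increase strictly, since $r\le t$ and $d\ge k$. Call $\mathbf u\in P$ \emph{optimal} if $F(\mathbf u)=\widehat C$. Part (ii) below is the minimizer of \cite[Theorem~2]{zw}. Part (iii) replaces the ``only if'' of \cite[Theorem~2]{zhang}, and is not needed for the tradeoff.

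\begin{theorem}\label{opt}
Assume (\ref{range}), and let $0\le h\le g$.
\begin{enumerate}
\item[(i)] $\widehat C=C_h$ if and only if $\theta_h\le\alpha/\beta\le\theta_{h+1}$.
\item[(ii)] The composition $\mathbf a$ is optimal for $\alpha/\beta\le\theta_g$, and $\mathbf b$ is optimal for $\alpha/\beta\ge\theta_g$. In particular, $[t,\dots,t]$ is always optimal when $t\mid k$.
\item[(iii)] Let $\theta_h<\alpha/\beta<\theta_{h+1}$. If $h<g$, the optimal compositions are exactly those whose last $h$ parts equal $t$. If $h=g$, the only optimal composition is $\mathbf b$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $1\le \ell\le g$, the function $L_\ell$ has slope $\alpha-\ell\beta$. The width $w_\ell=m_{\ell-1}-m_\ell$ is $t$ for $\ell<g$ and $r$ for $\ell=g$. So (\ref{end}) gives
\[
C_\ell-C_{\ell-1}=(d-k)\beta-w_\ell(\alpha-\ell\beta)=w_\ell(\theta_\ell\beta-\alpha).
\]
As the $\theta_\ell$ increase, (i) follows from Theorem~\ref{main}. Then (ii) follows from (\ref{ab}).

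In (iii), both cases describe the compositions whose last $h$ parts start at the partial sums $m_h+jt$, $0\le j<h$. For such a $\mathbf u$, choosing terms as in Step~3 gives $F(\mathbf u)\le C_h=\widehat C$.

For the converse, let $\mathbf u$ be optimal and $h\ge1$, the case $h=0$ being vacuous. Now $C_h$ is strictly smaller than every other $C_\ell$. Apply Step~1 to the cut that Step~2 builds from $\mathbf u$. Its capacity is $C_h<C_0$, so $m<k$. With $\ell=\lceil(k-m)/t\rceil$, we obtain
\[
C_h\ge L_\ell(m)\ge\lambda C_\ell+(1-\lambda)C_{\ell-1},
\]
where $m=\lambda m_\ell+(1-\lambda)m_{\ell-1}$ and $0<\lambda\le1$. This forces $\ell=h$ and $m=m_h$, and the count in Step~1 must be exact.

In this cut, a daemon in $\bar A$ at stage $i$ contributes $(d-s_i)\beta>0$. So there are exactly $h$ such daemons, and their stages have $s_i=m_h+jt$ for $0\le j<h$. The stages before the first of them already supply all $m_h$ storage edges of the cut. Every later daemon therefore lies in $\bar A$, and these $h$ stages are the last ones.
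\end{proof}

This determines how much of \cite[Theorem~2]{zhang} is true as stated. If $t\mid k$, then $[t,\dots,t]$ is the only composition that is optimal for all $\alpha$ and $\beta$. If $k>t$ and $t\nmid k$, then $\mathbf a$ is optimal precisely when $\alpha/\beta\le\theta_g$. We illustrate the two cases with the parameters used in \cite{zhang}.

\begin{example}
Let $(n,k,d,t)=(14,6,10,3)$. Then
\[
\widehat C=\min\{6\alpha,\ 3\alpha+7\beta,\ 17\beta\},
\]
with breakpoints $\theta_1=7/3$ and $\theta_2=10/3$.
\end{example}

\begin{example}\label{ex2}
Let $(n,k,d,t)=(14,7,10,3)$. Then
\[
\widehat C=\min\{7\alpha,\ 4\alpha+6\beta,\ \alpha+15\beta,\ 21\beta\},
\]
with breakpoints $2$, $3$ and $6$. At $\alpha=8$ and $\beta=1$,
\begin{align*}
F([1,3,3])&=8+9+6=23,\\
F([3,3,1])&=10+7+4=21,
\end{align*}
so $[1,3,3]$ is not optimal. At $\alpha=\beta=1$, every composition has value $7$.
\end{example}

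To obtain the curve, write $C_h=m_h\alpha+p_h\gamma$, where $\gamma=d\beta$ and
\[
p_h=\frac{h\,[\,2d-2m_h-(h-1)t\,]}{2d}.
\]
By Theorem~\ref{main}, the cut-set condition $\widehat C\ge B$ consists of the $g+1$ linear inequalities $C_h\ge B$. Since $m_g=0$, it is equivalent to
\begin{equation}\label{curve}
\gamma\ge\frac{B}{p_g}
\quad\text{and}\quad
\alpha\ge\max_{0\le h<g}\frac{B-p_h\gamma}{k-ht}.
\end{equation}

\subsection{The Extreme Points}
The least storage allowed by (\ref{curve}) is $\alpha=B/k$. There $C_0=B$, so we need $\widehat C=C_0$, which means $\alpha/\beta\le\theta_1$. For $t\le k$ the minimal storage point is therefore
\[
(\alpha_{MS},\gamma_{MS})=\Bigl(\frac Bk,\ \frac{Btd}{k(d-k+t)}\Bigr).
\]

The least bandwidth is $\gamma=B/p_g$. There $C_g=B$, so we need $\widehat C=C_g$, which means $\alpha/\beta\ge\theta_g$. The minimal bandwidth point is therefore
\[
\gamma_{MB}=\frac{2Bd}{g\,[\,2d-(g-1)t\,]},\qquad
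\alpha_{MB}=\frac{d-k+gr}{rd}\,\gamma_{MB}.
\]
For $t\ge k$ the two points coincide at $(B/k,B)$.

When $t\mid k$, the last formulas reduce to those of \cite{zhang}:
\[
\gamma_{MB}=t\alpha_{MB}=\frac{2Btd}{k(2d-k+t)}.
\]
The divisibility assumption cannot be dropped here. In Example~\ref{ex2} this expression would give $\alpha=10B/56$ and $\beta=3B/56$, where $\widehat C=55B/56<B$.

\subsection{Discussion}
The proof in \cite{zw} passes from cuts to (\ref{F}) and then minimizes over $P$. Its Lemmas~2 and~3 merge or rebalance two short parts, and Lemma~1 allows this inside a longer composition. A termination argument leaves at most one short part. Lemma~4, proved in an appendix, compares the $g$ positions of that part.

None of these stages occurs above. Step~1 allows every daemon in $\bar A$ to use all $m$ counted nodes as helpers at no cost, even those created after it. This can only lower the estimate, and it removes every variable except $m$. Step~3 shows that the minimum is unchanged. The two positions of the short part also have a plain explanation: the endpoints $m_h=k-ht$ correspond to $\mathbf a$, while the last endpoint is cut off at $m_g=0$ and corresponds to $\mathbf b$.

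Besides the ideas from \cite{dimakis}, two ingredients have precedents. Hu \textit{et al.} \cite{hsc1} already count all $t$ children of a repair on the collector's side, although they keep the storage edges attached to their stages. Minimizing at the ends of an interval is the principle behind the exchange lemmas of \cite{zw}, where it is applied repeatedly to concave functions. Here the reduction to $m$ lets us apply it once, to an affine function.

Zhang \textit{et al.} also consider upgrades, in which a daemon adds nodes although none has failed. Step~1 never refers to failures. Hence $\widehat C$ is unchanged if histories may also contain upgrade stages with $d$ helpers and at most $t$ new nodes.

\section{Conclusion}\label{sec4}
For $k\le d\le n-t$, counting the storage edges of a cut shows that the capacity of concurrent repair is the minimum of $\lceil k/t\rceil+1$ explicit linear functions of $\alpha$ and $\beta$. The cut-set bound of Zhang \textit{et al.}, its tightness, the optimal composition in the corrected form of Zorgui and Wang, and the tradeoff curve all follow from this count and one family of cuts that attains it.

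\end{document}
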